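# Smart Meter Privacy with Cascaded Energy Sources: Every Finite-Mean Scalar Load Is Successively Refinable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user can hide part of its energy demand from a smart meter by drawing on an alternative energy source (AES). We ask whether privacy is lost when several AESs act in series, each managed by a unit that sees only the load already masked by its predecessors. Demands are independent and identically distributed (i.i.d.) over time, the AESs are limited in average power, and leakage is measured by mutual information. For every scalar load with a finite mean, and for independent users with such loads, nothing is lost: all meters attain the privacy-power function simultaneously. In particular, every real source with a finite mean satisfies the Markov condition for successive refinement under the one-sided error distortion. We also give the privacy-power function and the optimal policy of every such source explicitly. Among difference distortion measures that are finite on an interval, and there continuous and strictly increasing away from zero, only the one-sided linear ones make all finitely supported sources refinable. Finally, two binary users with a fully supported joint distribution lose nothing in any cascade if and only if their demands are nonnegatively correlated.

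## I. Introduction

A smart meter (SM) tells the utility provider (UP) how much energy a household draws at short intervals, and these readings expose what the occupants are doing. One defence is physical. An energy management unit (EMU) serves part of the demand from an alternative energy source (AES), so that the SM records only the remainder. Gómez-Vilardebó and Gündüz [1] call the least information leakage rate attainable with average AES power $P$ the *privacy-power function* $\mathcal I(P)$. For i.i.d. demands, they identify it with a rate-distortion function under a one-sided distortion measure.

In [1], one EMU knows the true demands and controls all the alternative energy, and systems with several EMUs are left for future work. Consider instead a household that has its own AES and is connected to a neighbourhood microgrid with a second AES. The household does not trust the microgrid operator, so it minimizes the leakage at its own meter. The operator sees only this masked load, and tries to hide the household from the UP. Can the operator do as well as a single EMU that sees the true demand and owns both sources?

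This is successive refinement [2], [3] run from fine to coarse, with the added requirement that no stage increases the load. Experience with that problem suggests a negative answer. Gaussian sources under squared error and Laplacian sources under absolute error are refinable, but some three-letter sources under absolute error are not [3]. Neither are some Gaussian mixtures under squared error [4], although the rate loss under squared error is at most half a bit [5]. Refinability of all sources is known on discrete alphabets, for Hamming distortion [3] and logarithmic loss [6]. Vector sources with a separate constraint on each component are treated in [7].

For the one-sided distortion, even the single-stage optimum has been known only in special cases. The exponential source is solved in [8], and its incremental refinement is studied in [9]. In [1], binary loads are solved and a condition is given for the Shannon lower bound (SLB) to be tight. Other discrete loads are handled by the Blahut–Arimoto algorithm and other continuous loads by the SLB, as is also the case in the later work [10].

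We first determine $\mathcal I(P)$ and the optimal policy for every scalar load with a finite mean (Theorem 1). The substitution $u=e^{-sx}$ turns the dual problem into maximum likelihood estimation of a decreasing density. Its solution by a least concave majorant is due to Grenander [11]; see [12], and [13] for general distributions. As a corollary, the reverse waterfilling solution of [1] extends from exponential loads to all independent loads with nondecreasing hazard rates.

Our main result, Theorem 2, is that a cascade loses nothing for any finite-mean scalar load, or for independent users with such loads. We then mark the limits of this property. For two binary users with full support, it holds exactly when their correlation is nonnegative (Theorem 3). Within a class of difference distortion measures that includes all powers of the error and the peak-limited AES, refinability of all three-letter sources forces the distortion to be one-sided and linear (Theorem 4). To our knowledge, these results are new.

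Section II describes the model, and Section III solves the single-stage problem. Cascades are studied in Section IV, and other distortion measures in Section V. Section VI gives examples, and Section VII concludes.

## II. System Model

The demands of $N$ users at successive times are i.i.d. copies of the input load $\mathbf X=[X_1,\dots,X_N]$, where $\mathbb E|X_i|<\infty$. Logarithms are natural, and vector inequalities are componentwise. Let

$$
d(\mathbf x,\mathbf y)=\begin{cases}\sum_i(x_i-y_i),&\mathbf y\le\mathbf x,\\ \infty,&\text{otherwise.}\end{cases}\tag{1}
$$

By [1, Theorem 1], the least leakage rate of a single EMU is

$$
\mathcal I(P)=\inf\{I(\mathbf X;\mathbf Y):\mathbb E\,d(\mathbf X,\mathbf Y)\le P\}.\tag{2}
$$

Let $\ell_i$ be the infimum of the support of $X_i$, and put $P_{\max}=\sum_i(\mathbb EX_i-\ell_i)$. In [1], loads and readings are nonnegative. The constraint on the readings does not affect (2), because raising $Y_i$ to $\max(Y_i,\ell_i)$ saves power and leaks no more. Every policy constructed below has outputs at least $\boldsymbol\ell$. We may therefore allow loads of either sign, including $\ell_i=-\infty$, with (2) as the definition.

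In a cascade, EMU $k$ has average power $P_k$ and its own independent randomness. It observes only the output of EMU $k-1$ and its own past outputs. The first $k$ units together form one policy, so the leakage rate at meter $k$ is at least $\mathcal I(P_1+\dots+P_k)$.

**Definition 1.** The load is *cascadable* if, for all $K$ and all $P_1,\dots,P_K>0$, there is a Markov chain $\mathbf X=\mathbf Y^{(0)}-\mathbf Y^{(1)}-\dots-\mathbf Y^{(K)}$ such that, for every $k$,

$$
\mathbb E\,d(\mathbf Y^{(k-1)},\mathbf Y^{(k)})\le P_k,\qquad I(\mathbf X;\mathbf Y^{(k)})=\mathcal I(P_1+\dots+P_k).
$$

For such a load, memoryless policies meet all the lower bounds at once.

**Definition 2.** A source with distortion measure $d$ and rate-distortion function $R$ is *successively refinable* if, for all $0<D_1<D_2$, there is a Markov chain $X-Y-Z$ with $\mathbb Ed(X,Y)\le D_1$, $\mathbb Ed(X,Z)\le D_2$, $I(X;Y)=R(D_1)$ and $I(X;Z)=R(D_2)$.

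This is the Markov condition of [2], [3]. A cascadable load is successively refinable under (1). The next lemma shows that memory cannot rescue a load that is not.

**Lemma 1.** Suppose that, for all $P_1,P_2>0$, some sequence of two-stage policies, possibly with memory, approaches both $\mathcal I(P_1)$ and $\mathcal I(P_1+P_2)$. Then the load is successively refinable.

*Proof.* First, $\mathcal I(P)<\infty$ for $P>0$. Indeed, rounding $X_i$ down to an odd multiple of $c>0$ uses power at most $2c$. The index $\lfloor (X_i+c)/2c\rfloor$ has mean absolute value at most $\mathbb E|X_i|/c$, so its entropy is finite. Letting $c\to\infty$ also shows that $\mathcal I(P)\to0$ as $P\to\infty$.

Let $\mathbf Y^n,\mathbf Z^n$ be the two output sequences, and let $T$ be a uniformly chosen time. Since the loads are i.i.d. and $\mathbf X^n-\mathbf Y^n-\mathbf Z^n$ is a Markov chain,

$$
\tfrac1nI(\mathbf X^n;\mathbf Y^n)\ge I(\mathbf X(T);\mathbf Y(T),\mathbf Z(T)),\qquad \tfrac1nI(\mathbf X^n;\mathbf Z^n)\ge I(\mathbf X(T);\mathbf Z(T)).
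$$

The power constraints make the laws of these triples tight. Both $\mathbb Ed$ and mutual information are weakly lower semicontinuous. A limit point therefore meets the power constraints and satisfies $I(\mathbf X;\mathbf Z)\le\mathcal I(P_1+P_2)$ and

$$
I(\mathbf X;\mathbf Y,\mathbf Z)\le\mathcal I(P_1)\le I(\mathbf X;\mathbf Y).
$$

Hence both outputs are optimal, and $I(\mathbf X;\mathbf Z|\mathbf Y)=0$. ∎

For $s>0$, call a policy *$s$-optimal* if it minimizes $I(\mathbf X;\mathbf Y)+s\,\mathbb Ed(\mathbf X,\mathbf Y)$. We will work with the slope $s$ in place of the power.

**Lemma 2.**

(a) Let $d$ be any distortion measure that vanishes exactly on the diagonal. Suppose the source is successively refinable, $s>t>0$, and $s$-optimal and $t$-optimal policies exist. Then there is a Markov chain $X-Y-Z$ in which $Y$ is $s$-optimal and $Z$ is $t$-optimal.

(b) Under (1), suppose that for each $s$ there is an $s$-optimal policy $W_s$, and that all $s$-optimal policies use the same power $P(s)$. Then every $P\in(0,P_{\max})$ equals some $P(s)$. Suppose also that, for all $s>t$, the policy $W_t$ is $W_s$ followed by a random map that never increases its input. Then the load is cascadable.

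*Proof.* (a) The two policies have distortions $D_s\le D_t$. Any policy that achieves $R(D_s)$ is $s$-optimal, and likewise for $t$. Take $Y=X$ if $D_s=0$, take $Z=Y$ if $D_s=D_t$, and otherwise apply Definition 2.

(b) The infimum in (2) is attained, by tightness and lower semicontinuity. Zero leakage forces $\mathbf Y\le\boldsymbol\ell$, so $\mathcal I(P)>0$ for $P<P_{\max}$. Since $\mathcal I$ is finite and convex and tends to zero, it has a subgradient $-s<0$ at such a $P$. A minimizer in (2) is then $s$-optimal and uses power exactly $P$.

The cumulative budgets below $P_{\max}$ thus correspond to decreasing slopes, and we compose the given maps. Once the cumulative budget reaches $P_{\max}$, the EMUs output the constant $\boldsymbol\ell$. ∎

## III. Arbitrary Input Loads

Let $X$ be a scalar load with law $\mu$, and let $\ell$ be the infimum of its support. For $s>0$, let $F_s$ be the distribution function of $e^{-sX}$, so that $F_s(e^{-sy})=\mu[y,\infty)$. Let $\hat F_s$ be its least concave majorant on $[0,\infty)$. This is a continuous distribution function with $\hat F_s(0)=0$, and it is affine on every interval where it exceeds $F_s$. Using the left derivative, define

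$$
G_s(x)=\hat F_s'(e^{-sx}),\qquad \hat\mu_s(dx)=G_s(x)\,se^{-sx}dx.\tag{3}
$$

Then $G_s$ is finite, nondecreasing and right-continuous, with $G_s(-\infty)=0$. The probability measure $\hat\mu_s$ satisfies

$$
\hat\mu_s[y,\infty)=\hat F_s(e^{-sy})\ge\mu[y,\infty).\tag{4}
$$

**Theorem 1.** Let $\mathbb E|X|<\infty$. For each $s>0$, the unique $s$-optimal policy is

$$
\Pr(Y\le y\mid X=x)=\frac{G_s(y)}{G_s(x)},\qquad y\le x.\tag{5}
$$

If $\hat X_s$ has law $\hat\mu_s$ and $h$ denotes differential entropy, then

$$
P(s)=\frac1s+\mathbb EX-\mathbb E\hat X_s,\qquad \mathcal I(P(s))=h(\hat X_s)-\ln\frac es.\tag{6}
$$

Every $P\in(0,P_{\max})$ is obtained in this way, and $\mathcal I(P)=0$ for $P\ge P_{\max}$.

The proof uses the *contact set* $C_s$, which consists of the real $y\ge\ell$ at which (4) is an equality.

**Lemma 3.** The function $G_s$ is positive on $(\ell,\infty)$ and $\mu$-almost everywhere. The measure $dG_s$ is carried by $C_s$. For $y\in C_s$ and $\epsilon>0$, we have $\mu[y,y+\epsilon)>0$. Finally, the measure $\nu_s(dx)=\mu(dx)/G_s(x)$ satisfies

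$$
\nu_s[y,\infty)\le e^{-sy},\quad\text{with equality if and only if }y\in C_s.\tag{7}
$$

*Proof.* Suppose $c=\mu(-\infty,x_0]>0$. The line $u\mapsto1-c+cu\,e^{sx_0}$ majorizes $F_s$. Hence, for $x>x_0$, we have $\hat F_s(e^{-sx})<1$ and so $G_s(x)>0$. If $x_0=\ell$ is an atom, the line touches $\hat F_s$ at $e^{-s\ell}$, so $G_s(\ell)>0$ too. This proves positivity. Below $\ell$ we have $G_s=0$, and a finite $\ell$ belongs to $C_s$.

The set $C_s$ is closed because $F_s$ is upper semicontinuous. Call a component $(a,b)$ of $(\ell,\infty)\setminus C_s$ a *gap*. On a gap, $G_s$ is a positive constant. Thus $a$ is finite, $a\in C_s$, and $G_s$ is constant on $[a,b)$. It follows that $dG_s$ is carried by $C_s$. For $y\in C_s$, (4) gives $\mu[y,y+\epsilon)\ge\hat\mu_s[y,y+\epsilon)>0$.

The probability measures $\mu$ and $\hat\mu_s$ agree on the half-lines $[y,\infty)$ with $y\in C_s$, and hence on the $\sigma$-field these generate. For $c>0$, the set $\{G_s\ge c\}$ is empty or is such a half-line. So $G_s$ is measurable with respect to this $\sigma$-field. For $y\in C_s$ we conclude that

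$$
\nu_s[y,\infty)=\int_{[y,\infty)}\frac{\mathbf 1\{G_s>0\}}{G_s}\,d\hat\mu_s=e^{-sy}.
$$

If $y$ lies in a gap $(a,b)$, then $\mu[a,y)>\hat\mu_s[a,y)$. Dividing by $G_s(a)$ gives $\nu_s[a,y)>e^{-sa}-e^{-sy}$, so (7) is strict. It is also strict for $y<\ell$. ∎

*Proof of Theorem 1.* Under (5), the joint law is $\mathbf 1\{y\le x\}\,\nu_s(dx)\,dG_s(y)$. By Lemma 3, $Y$ has law $e^{-sy}dG_s(y)$, and

$$
\mathbb E[X-Y\mid Y=y]=e^{sy}\int_y^\infty\nu_s[x,\infty)\,dx\le1/s.
$$

The information density is $sY-\ln G_s(X)$.

We check that $\ln G_s(X)$ is integrable. From above, $G_s(x)e^{-sx}\le\hat\mu_s[x,\infty)\le1$. From below, $-\ln G_s(x)\le2s|x|+e^{-2s|x|}/G_s(x)$, and $\int e^{-2s|x|}d\nu_s<\infty$ by (7). The policy (5) therefore has the finite value

$$
I(X;Y)+s\,\mathbb E[X-Y]=\mathbb E[sX-\ln G_s(X)]=:J_s.
$$

Now take any policy of finite value, with joint law $\pi$ and output law $Q$. Define

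$$
\sigma(dx,dy)=\mathbf 1\{y\le x\}\,e^{sy}\,\nu_s(dx)\,Q(dy).
$$

By (7), $\sigma$ has mass at most one. Consequently,

$$
I(X;Y)+s\,\mathbb E[X-Y]-J_s=D(\pi\|\sigma)\ge0,
$$

which proves optimality.

Equality requires $\pi=\sigma$. In that case $Q(C_s)=1$. Comparing $X$-marginals shows that $\tilde G(x)=\int_{y\le x}e^{sy}Q(dy)$ equals $G_s(x)$ for $\mu$-almost every $x$. Both functions are right-continuous, and $\mu[y,y+\epsilon)>0$ for $y\in C_s$, so they agree on $C_s$. Both are constant on $[a,b)$ for each gap, and both vanish below $\ell$. Thus $\tilde G=G_s$, which proves uniqueness.

Finally, let $V$ be exponential with mean $1/s$ and independent of $Y$. The density of $Y+V$ is $se^{-sx}G_s(x)$, so $\mathbb E\hat X_s=\mathbb EY+1/s$. The $\sigma$-field argument in Lemma 3 gives $\mathbb E\ln G_s(\hat X_s)=\mathbb E\ln G_s(X)$. Hence

$$
h(\hat X_s)=\ln(e/s)+s\,\mathbb EY-\mathbb E\ln G_s(X)=\ln(e/s)+I(X;Y),
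$$

and (6) follows. Lemma 2(b) covers every $P\in(0,P_{\max})$, and $Y=\ell$ covers $P\ge P_{\max}$. ∎

*Remark 1.1.* If $F_s$ is already concave, then $\hat\mu_s=\mu$, and (6) is the SLB $h(X)-\ln(eP)$. In general, (6) is the SLB of the modified load $\hat X_s$, at a shifted power. For a sorted alphabet of $m$ levels, pooling adjacent violators [12] computes $G_s$ in $O(m)$ operations.

*Remark 1.2.* For independent users, $I(\mathbf X;\mathbf Y)\ge\sum_iI(X_i;Y_i)$. The product of the policies (5), at a common $s$, is therefore $s$-optimal, and every $s$-optimal policy has these marginals. The powers and leakages in (6) add over the users.

### A. Input Loads with Increasing Hazard Rate

A load with density $f$ has hazard rate $\eta(x)=f(x)/\Pr(X>x)$, taken to be $\infty$ where the denominator vanishes. The hazard rate is nondecreasing for every log-concave density.

**Corollary 1.** Suppose the users are independent, and have finite means and densities with nondecreasing hazard rates $\eta_i$. Then the privacy-power function is traced, as $\lambda>0$ varies, by

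$$
P=\sum_i\mathbb E\min\Big\{\lambda,\frac1{\eta_i(X_i)}\Big\},\qquad \mathcal I(P)=\sum_i\mathbb E\Big(\ln\frac1{\lambda\,\eta_i(X_i)}\Big)^+.\tag{8}
$$

*Proof.* It suffices to treat one user. Let $s=1/\lambda$ and $b=\inf\{x:\eta(x)\ge s\}$, possibly infinite. Let $S$ be the survival function with hazard rate $\tilde\eta=\min(\eta,s)$. Both $\tilde\eta(x)$ and $S(x)e^{sx}$ are nondecreasing, so $S$ is a concave function of $u=e^{-sx}$. It majorizes $F_s$, equals $F_s$ for $u\ge e^{-sb}$, and is linear on $[0,e^{-sb}]$. It is therefore $\hat F_s$.

Now (6) gives $P=\Pr(X<b)/s+\int_b^\infty\Pr(X>x)\,dx$, which is the first formula. For the second, $h(\hat X_s)=1-\mathbb E\ln\tilde\eta(\hat X_s)$, and $\tilde\eta(\hat X_s)$ has the same law as $\tilde\eta(X)$. ∎

Constant hazard rates give the reverse waterfilling solution of [1]. In (8), the waterfilling runs over the load values of each user as well as over the users.

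## IV. Cascaded Energy Management Units

### A. Independent Input Loads

**Theorem 2.** Every scalar load with a finite mean is cascadable, and hence successively refinable under (1). The same holds for any number of independent users with finite means.

The key is a comparison of the concave majorants at two different slopes.

**Lemma 4.** For $s>t>0$, we have $C_t\subseteq C_s$, and the ratio $M=G_s/G_t$ is nondecreasing on $(\ell,\infty)$.

*Proof.* The function $r(x)=te^{-tx}/(se^{-sx})$ is increasing. Fix $y\in C_t$, and let $a<y<b$. By (4) and the monotonicity of $G_t$ and $r$,

$$
\begin{aligned}
\mu[y,b)&\ge\hat\mu_t[y,b)\ge G_t(y)\,r(y)\,(e^{-sy}-e^{-sb}),\\
\mu[a,y)&\le\hat\mu_t[a,y)\le G_t(y^-)\,r(y)\,(e^{-sa}-e^{-sy}).
\end{aligned}
$$

Consider the continuous function that equals $F_s$ at $e^{-sy}$, has slope $G_t(y)r(y)$ to the left of that point, and has slope $G_t(y^-)r(y)$ to the right. It is concave, and the two inequalities say that it majorizes $F_s$. So it majorizes $\hat F_s$ and touches it at $e^{-sy}$. Hence $y\in C_s$, and comparing one-sided derivatives gives

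$$
G_s(y^-)\le r(y)\,G_t(y^-),\qquad G_s(y)\ge r(y)\,G_t(y).\tag{9}
$$

Let $\ell<x<x'$, and put $E=C_t\cap(x,x']$. If $E$ is empty, then $G_t(x)=G_t(x')$, so $M(x)\le M(x')$.

Otherwise, let $y'=\max E$. Since $G_t(x')=G_t(y')$, (9) gives $M(x')\ge r(y')$. For each $y\in E$, (9) also gives

$$
G_s(x)\le G_s(y^-)\le r(y')\,G_t(y^-).
$$

Moreover, $\inf_{y\in E}G_t(y^-)=G_t(x)$. If $\inf E=x$, this is right-continuity. If not, $\inf E$ belongs to $E$, and $G_t$ is constant on $[x,\inf E)$. Therefore $M(x)\le r(y')\le M(x')$. ∎

*Proof of Theorem 2.* Fix $s>t$. By Lemma 4, $M$ is the distribution function of a measure $dM$ on $[\ell,\infty)$, with mass $M(\ell^+)$ at $\ell$. Given $X=x$, draw $Z$ and $U$ independently with

$$
\Pr(Z\le z\mid x)=\frac{G_t(z)}{G_t(x)},\qquad \Pr(U\le u\mid x)=\frac{M(u)}{M(x)},\qquad z,u\le x,
$$

and set $Y=\max(Z,U)$. Since $G_tM=G_s$, Theorem 1 shows that $Y$ is $s$-optimal and $Z$ is $t$-optimal. Clearly $Z\le Y$.

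The law of $(X,Z,U)$ is

$$
\mathbf 1\{\max(z,u)\le x\}\;\nu_s(dx)\,dG_t(z)\,dM(u).\tag{10}
$$

Given $(Z,U)$, the load $X$ thus has the law $\nu_s$ restricted to $[Y,\infty)$ and normalized. This depends only on $Y$, so $X-Y-Z$ is a Markov chain, and Lemma 2(b) applies. For independent users, use Remark 1.2 and apply the construction to each user separately. ∎

The maximum was shown to be a sufficient statistic for independent encodings of an exponential source in [9]. Lemma 4 makes this device available for every load.

*Remark 2.1.* The second EMU is explicit. By (10), it uses

$$
\Pr(Z\le z\mid Y=y)=G_t(z)\,\frac{dM}{dG_s}(y),\qquad z<y,\tag{11}
$$

and passes $y$ unchanged with the remaining probability.

*Remark 2.2.* The policy (5) rounds the demand down to a secret random grid, drawn afresh at each time. The grid is a Poisson process on $(\ell,\infty)$ with mean measure $d\ln G_s$, together with $\ell$ if it is finite. Indeed, the interval $(y,x]$ contains no grid point with probability $G_s(y)/G_s(x)$. Lemma 4 says that the optimal grid for a larger power is a thinning of the optimal grid for a smaller one.

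### B. Correlated Binary Input Loads

Let $X_i\in\{0,\Delta_i\}$ for $i=1,2$, with $\Delta_i>0$; constant standby loads can be subtracted. Label the four load vectors $00,10,01,11$, and write their probabilities as $p_{00},p_{10},p_{01},p_{11}$.

**Theorem 3.** Suppose that all four probabilities are positive. If $\operatorname{Cov}(X_1,X_2)\ge0$, the load is cascadable. If $\operatorname{Cov}(X_1,X_2)<0$, it is not successively refinable.

Here and in Section V we use the standard optimality conditions of rate-distortion theory [14], [15].

**Lemma 5.** Let $p$ be a source with finite support. Let the output alphabet $\mathcal Y$ be compact and contain that support, let $d(x,x)=0$, and let each $e^{-sd(x,\cdot)}$ be continuous. For a probability measure $Q$ on $\mathcal Y$, put $A_Q(x)=\int e^{-sd(x,y)}Q(dy)$. The $s$-optimal policies are exactly

$$
W(dy|x)=e^{-sd(x,y)}Q(dy)/A_Q(x),
$$

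where $Q$ maximizes $\sum_xp(x)\ln A_Q(x)$, and $Q$ is then the output law. Maximizers exist, and all have the same $A_Q$ on the support of $p$. They are characterized by

$$
\sum_xp(x)\,e^{-sd(x,y)}/A_Q(x)\le1\quad\text{for all }y\in\mathcal Y,\tag{12}
$$

with equality on the support of $Q$.

*Proof of Theorem 3.* Rounding an output up to the input alphabet saves power and leaks no more, as in [1, Theorem 2]. So $s$-optimal policies use only the four load vectors. Write $\|y\|$ for the total load, and put

$$
g(y)=e^{s\|y\|}Q(y),\qquad G(x)=\sum_{y\le x}g(y),\qquad \nu=p/G.
$$

By Lemma 5, the policy has the form (5), and it is optimal exactly when $g\ge0$ and

$$
\nu\{x:x\ge y\}\le e^{-s\|y\|}\ \text{ for all }y,\quad\text{with equality if }g(y)>0.\tag{13}
$$

These conditions already imply $\sum_yQ(y)=\sum_x\nu(x)G(x)=1$. Since $G$ determines $Q$, the optimum is unique, and by compactness it is continuous in $s$. The posterior given an output $y$ is $e^{s\|y\|}\nu$ restricted to $\{x\ge y\}$.

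Put $\theta_i=e^{-s\Delta_i}$, $k_i=e^{s\Delta_i}-1$ and $\delta=p_{00}p_{11}-p_{10}p_{01}$. The number $\delta$ has the sign of the covariance. Equality holds throughout (13) when $\nu$ is the product of Bernoulli laws with parameters $\theta_1,\theta_2$. Up to a common positive factor, this candidate has $G(ij)=p_{ij}k_1^ik_2^j$ and

$$
g_{00}=p_{00},\quad g_{10}=p_{10}k_1-p_{00},\quad g_{01}=p_{01}k_2-p_{00},\quad g_{11}=\frac{g_{10}g_{01}+\delta k_1k_2}{p_{00}}.\tag{14}
$$

It is optimal whenever these numbers are nonnegative. Let $s_0$ be the slope at which $\min(g_{10},g_{01})=0$. After relabelling the users, we may assume $g_{10}=0$ there.

*Nonnegative correlation.* For $s\ge s_0$, the candidate is optimal. For $s>t\ge s_0$, the ratio $G_s/G_t$ is a product of nondecreasing functions of the two coordinates. It is thus the distribution function of a product measure. The construction (10), with the componentwise maximum, gives the required map.

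For $s\le s_0$, we claim that only the ordered outputs $00<01<11$ are needed. Define a scalar load $X'$ that equals $0$ on $\{00,10\}$, $\Delta_2$ on $01$, and $\Delta_1+\Delta_2$ on $11$. Apply the policy (5) for $X'$, and read its outputs as $00,01,11$. Lemma 3 gives (13) at these three outputs, and $\nu$ has total mass one. It remains to check that $\nu(10)+\nu(11)\le\theta_1$. Let $C_s$ be the contact set of $X'$.

- Suppose $\Delta_2\in C_s$. Then $\nu(10)=\alpha(1-\theta_2)$, where $\alpha=p_{10}/(p_{00}+p_{10})=e^{-s_0\Delta_1}\le\theta_1$. Adding $\nu(11)\le\theta_1\theta_2$ gives the inequality.

- Suppose $\Delta_2\notin C_s$. Then $G$ is constant on $\{00,10,01\}$, so $\nu(10)=\beta(1-\nu(11))$ with $\beta=p_{10}/(1-p_{11})$. Since $\nu(11)\le\theta_1\theta_2$, it suffices to show that
$$
\beta\le\frac{\theta_1(1-\theta_2)}{1-\theta_1\theta_2}=\frac{e^{s\Delta_2}-1}{e^{s(\Delta_1+\Delta_2)}-1}.
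$$
This holds at $s_0$, where $p=G\nu$ with the product measure $\nu$ and $G(00)=G(10)\le G(01)$. The right side decreases in $s$, so it holds for all $s\le s_0$.

The claim follows, and the construction in Theorem 2 supplies the maps for $t<s\le s_0$. For $t<s_0<s$, we compose two maps through $s_0$. By Lemma 2(b), the load is cascadable.

*Negative correlation.* In (14), $g_{11}$ is now negative at $s_0$ and positive for large $s$. Choose $s>s_0$ with $g_{11}=0$. The $s$-optimal output $Y$ takes exactly the values $00,10,01$. By continuity, for $t$ slightly below $s$, the $t$-optimal output $Z$ also takes each of these values with positive probability.

Suppose that $\mathbf X-Y-Z$ is a Markov chain. Every posterior given $Z$ is then a mixture of posteriors given $Y$. No value of $Y$ makes $\mathbf X=11$ certain, so $Z$ never equals $11$. Only $Y=10$ makes $X_1=\Delta_1$ certain, so the posteriors given $Z=10$ and $Y=10$ coincide. The same is true for $01$.

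It follows that $\nu_t=e^{(s-t)\Delta_1}\nu_s$ on $\{10,11\}$ and $\nu_t=e^{(s-t)\Delta_2}\nu_s$ on $\{01,11\}$. These sets intersect, so $\nu_t=c\,\nu_s$ on all three points, for a single $c>1$. At both slopes $g(11)=0$, that is,

$$
G(00)=G(10)+G(01)-G(11).
$$

Hence $\nu_t=c\,\nu_s$ at $00$ as well. But both measures have total mass one, a contradiction. Lemma 2(a) completes the proof. ∎

## V. Other Distortion Measures

We now ask which features of (1) are responsible for Theorem 2. Consider $d(x,y)=\rho(x-y)$, with real sources and real outputs. Call $\rho:\mathbb R\to[0,\infty]$ *admissible* if:

- it is finite exactly on an interval $J\ni0$ of positive length, and $\rho(0)=0$;
- on $J$, it is continuous and increases strictly as its argument moves away from $0$ in either direction.

Examples are $|v|^r$ for every $r>0$, asymmetric absolute errors, and the peak-limited cost of [10], for which $\rho(v)=v$ on $J=[0,\hat P]$.

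**Theorem 4.** For admissible $\rho$, the following are equivalent.

1. Every source with a finite mean is successively refinable.
2. Every source with three values is successively refinable.
3. Up to the reflection $v\mapsto-v$, we have $J=[0,\infty)$ and $\rho(v)=cv$ on $J$, for some $c>0$.

*Proof.* Theorem 2, with scaling and reflection, shows that 3 implies 1. Clearly 1 implies 2. Assume 2. We will add a rare third letter $x$ to the uniform source $\mu_0$ on $\{0,\Delta\}$. There are two cases.

- **One-sided case:** $0$ is an endpoint of $J$, say $J\subseteq[0,\infty)$. Take any positive $\Delta,v\in J$, and put $x=\Delta+v$ and $\mathcal Y=\{0,\Delta,x\}$.
- **Two-sided case:** $0$ is interior to $J$. Fix $\Delta>0$ with $[-\Delta,\Delta]\subseteq J$. Take any $x\in(0,\Delta)$, and put $\mathcal Y=[0,\Delta]$.

For sources on $\{0,\Delta,x\}$, all $s$-optimal outputs lie in $\mathcal Y$. Otherwise, rounding up in the first case, or clipping in the second, would strictly reduce the distortion. Thus Lemma 5 applies.

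*Step 1: the binary source.* We claim that there is an unbounded set $S$ of slopes with the following properties. For $s\in S$, the source $\mu_0$ has a unique optimal output law $Q_s$. This law consists of two atoms $a_s<b_s$, and it converges to $\mu_0$ as $s\to\infty$ in $S$.

In the one-sided case, direct maximization for large $s$ gives atoms at $0$ and $\Delta$, with $Q_s(0)=1/(2-2e^{-s\rho(\Delta)})$.

In the two-sided case, let $Q$ be any maximizer and write $A=A_Q$. Comparison with the choice $Q=\mu_0$ gives $A(0)A(\Delta)\ge1/4$. For $0<\epsilon<\Delta/2$,

$$
A(0)\le Q[0,\epsilon]+e^{-s\rho(-\epsilon)},\qquad A(\Delta)\le Q[\Delta-\epsilon,\Delta]+e^{-s\rho(\epsilon)}.
$$

Both masses must therefore tend to $1/2$, so $Q\to\mu_0$.

Let $T_s$ be the set on which (12) is an equality. We show that $|T_s|\le2$ for all but countably many $s$. The concavification argument is familiar from binary persuasion problems [16]. The vector

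$$
\xi_y=\Big(\frac{e^{-s\rho(-y)}}{2A(0)},\ \frac{e^{-s\rho(\Delta-y)}}{2A(\Delta)}\Big)
$$

has mass at most one, with equality exactly on $T_s$. The ratio of its entries is strictly monotone in $y$. With $H_{\mathsf B}$ the binary entropy, put

$$
\psi_s(q)=\min_{y\in\mathcal Y}\big[(1-q)\rho(-y)+q\rho(\Delta-y)\big]-H_{\mathsf B}(q)/s .
$$

Then $\min_yD((1-q,q)\|\xi_y)=s[\psi_s(q)-l_s(q)]$ for an affine function $l_s$. So $\psi_s\ge l_s$, and the set $B_s\subset(0,1)$ on which they agree is in bijection with $T_s$.

Let $t<s$. Then $\psi_t-\psi_s$ is strictly convex. At any $q\in B_s$, the function $\psi_t$ therefore has a supporting line that touches it only at $q$. Such a $q$ cannot lie strictly between two points of $B_t$, since this would give $\psi_t(q)<l_t(q)$.

Whenever $B_s$ contains points $q_1<q_2<q_3$, assign to $s$ a pair of rationals in $(q_1,q_2)\times(q_2,q_3)$. By the previous paragraph, no two slopes receive the same pair. Hence only countably many slopes have $|T_s|\ge3$. For all other large $s$, every maximizer has the two points of $T_s$ as its support, and its weights are determined by $A(0)$. The claim follows.

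*Step 2: an invariant.* For $s\in S$, define

$$
w_s(x')=\frac{Q_s(b_s)\,e^{-s\rho(x'-b_s)}}{A_{Q_s}(x')},\qquad \tau_s(x)=\frac{w_s(x)-w_s(0)}{w_s(\Delta)-w_s(0)}.
$$

In both cases, $A_{Q_s}>0$ on $\{0,\Delta,x\}$ and $w_s(\Delta)>w_s(0)$. We claim that $\tau_s(x)$ does not depend on $s\in S$.

Fix $s>t$ in $S$. By Lemma 2(a), the source $(1-\epsilon)\mu_0+\epsilon\delta_x$ has a Markov chain $X-Y-Z$ with $Y$ $s$-optimal and $Z$ $t$-optimal. Let $\Pi_\epsilon$ be the law of $(Y,Z)$, with marginals $Q_{s,\epsilon}$ and $Q_{t,\epsilon}$.

Write $L(Q)=\tfrac12\ln(A_Q(0)A_Q(\Delta))$ at slope $s$. Optimality and the bound $A_Q\le1$ give

$$
(1-\epsilon)L(Q_{s,\epsilon})\ge(1-\epsilon)L(Q_s)+\epsilon\ln A_{Q_s}(x).
$$

By compactness and uniqueness, $Q_{s,\epsilon}\to Q_s$ as $\epsilon\to0$. The same holds for $t$. Along a subsequence, $\Pi_\epsilon$ converges to a coupling $\Pi$ of $Q_s$ and $Q_t$.

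For continuous $\phi$ and $x'\in\{0,\Delta,x\}$, the Markov property gives two expressions for $\mathbb E[\phi(Z)\mid X=x']$:

$$
\int\phi(z)\frac{e^{-t\rho(x'-z)}}{A_{Q_{t,\epsilon}}(x')}\,d\Pi_\epsilon=\int\phi(z)\frac{e^{-s\rho(x'-y)}}{A_{Q_{s,\epsilon}}(x')}\,d\Pi_\epsilon .
$$

Here each $A$ is computed at its own slope. Choose $\phi(a_t)=0$ and $\phi(b_t)=1$, and pass to the limit. We obtain

$$
w_t(x')=\Pi(b_t|a_s)\,(1-w_s(x'))+\Pi(b_t|b_s)\,w_s(x').
$$

The same affine relation holds at all three letters, so $\tau_t(x)=\tau_s(x)$.

*Step 3: large slopes.* In the two-sided case, $\rho(x)-\rho(x-\Delta)$ is strictly increasing on $[0,\Delta]$ and vanishes at some interior point $x^*$. The log-odds of $w_s(x)$ equal

$$
\ln\frac{Q_s(b_s)}{Q_s(a_s)}+s\,[\rho(x-a_s)-\rho(x-b_s)].
$$

By Step 1, $\tau_s(x)$ tends to $0$ for $x<x^*$ and to $1$ for $x>x^*$. By Step 2, $\tau_t$ equals these limits for any fixed $t\in S$. This is impossible, because $\tau_t$ is continuous.

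In the one-sided case, $w_s(0)=0$. With $\kappa_s=Q_s(0)/Q_s(\Delta)\to1$, we have

$$
w_s(\Delta)=\frac1{1+\kappa_se^{-s\rho(\Delta)}},\qquad w_s(x)=\frac1{1+\kappa_se^{-s[\rho(\Delta+v)-\rho(v)]}}.
$$

Both tend to one. By Step 2, $\tau_s(x)=1$ for every $s\in S$, which means that

$$
\rho(\Delta+v)=\rho(\Delta)+\rho(v).
$$

This holds for all positive $\Delta,v\in J$. So $J$ is closed under addition and equals $[0,\infty)$, and the increasing additive function $\rho$ is linear. ∎

## VI. Numerical Results

### A. Single User Scenario

Let $X$ be uniform on $[0,1]$, so that $1/\eta(x)=1-x$. For $0<P\le1/2$, Corollary 1 gives

$$
\mathcal I(P)=\lambda-1-\ln\lambda,\qquad\lambda=1-\sqrt{1-2P}.
$$

The table compares this with the SLB, $(-\ln(eP))^+$, in nats.

| $P$ | $\lambda$ | $\mathcal I(P)$ | SLB |
|---|---|---|---|
| 0.095 | 0.1 | 1.403 | 1.354 |
| 0.18 | 0.2 | 0.809 | 0.715 |
| 0.32 | 0.4 | 0.316 | 0.139 |
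| 0.42 | 0.6 | 0.111 | 0 |

The optimal grid consists of $0$ and a Poisson process of rate $1/\lambda$ on $(0,1-\lambda)$.

For a cascade, take $P_1=0.18$ and $P_2=0.14$. The household rounds down to a grid of rate $5$ on $(0,0.8)$, and leaks $0.809$ nats. By (11), the microgrid passes a reading in $(0,0.6)$ unchanged with probability $1/2$. In all other cases, it rounds the reading down to a fresh grid of rate $2.5$ on $(0,0.6)$. The UP then learns $0.316$ nats, which is the optimum for the pooled power $0.32$.

### B. Multi-user Scenario

Let $\Delta_1=\Delta_2=1$. The load with $(p_{00},p_{10},p_{01},p_{11})=(5,4,4,5)/18$ has correlation coefficient $1/9$, and is cascadable.

The load $(4,5,5,4)/18$ has the same marginals and correlation coefficient $-1/9$. Here $g_{11}$ vanishes at $s=\ln3$, where the output law is $(1/2,1/4,1/4,0)$ and the power is $1/2$. By the proofs of Theorem 3 and Lemma 1, for $P_1=1/2$ and all sufficiently small $P_2>0$, no cascade attains both bounds, even with memory.

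## VII. Conclusions

For i.i.d. demands with finite means and independent users, alternative energy of limited average power can be divided among EMUs in series at no cost in privacy. No unit after the first needs to see the true demand. The optimal policies round down to explicit Poisson grids, and additional power thins the grid. Among admissible difference distortion measures, refinability of all finite-mean sources singles out the one-sided linear cost of the SM model.

For correlated users, we have settled only the case of two binary loads with full support. Larger correlated systems, the size of the loss when a cascade is suboptimal, and demands with memory remain open.
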